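# The Exact Storage Cost of Non-monotone Stochastic Submodular Maximization Under Full-bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a learner must remember in unconstrained submodular bandits with stochastic rewards and full-bandit feedback. The RGL algorithm of Fourati, Aggarwal, Quinn and Alouini attains sublinear $\frac12$-regret on $n$ arms and stores its decision in $n$ bits. We prove that sublinear $\alpha$-regret requires $(1-h(\sqrt\alpha)-o(1))n$ bits on average over the horizon $T$, where $h$ is the binary entropy. For every $\alpha\in(\frac14,\frac12]$, we match this bound with a polynomial-time learner whose $\alpha$-regret is at most $6(nT)^{2/3}$. Both results allow a read-only random string that is independent of the rewards. Half of the optimum therefore costs about $0.1276$ bits per arm. The main step shows that a $\frac12$-approximation can be found with all inclusion probabilities in $[1-\frac1{\sqrt2},\frac1{\sqrt2}]$. This improves the known interval $[\frac14,\frac34]$ and is best possible.

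## 1 Introduction

In a combinatorial bandit with full-bandit feedback, an agent repeatedly selects a subset of $n$ arms and observes one noisy reward for the whole subset. When the mean reward is submodular but not monotone, the best ratio attainable with polynomially many queries is $\frac12$ (Feige et al., 2011; Buchbinder et al., 2015). Efficient agents are therefore compared with half of the optimum.

Fourati et al. (2023) introduced Randomized Greedy Learning (RGL) for this problem. They proved a $\frac12$-regret bound of $\tilde O(nT^{2/3})$ and listed low storage among its advantages, since after exploring it keeps only one subset of the arms. We ask how far this storage can be reduced.

An arbitrary subset takes $n$ bits to describe. However, an agent that wants only half of the optimum can afford to remember its subset inaccurately. Suppose it recalls the status of each arm in an optimal set correctly with probability $q$, independently across arms. It then earns at least a fraction $q^2$ of the optimum, and rate-distortion theory prices such a memory at $1-h(q)$ bits per arm. This suggests $q=1/\sqrt2$.

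The difficulty is that an efficient agent cannot find an optimal set. It may lose one factor of two in optimization and another in forgetting. We show that a single factor of two pays for both.

**Contributions:** Let $\rho(\alpha)=1-h(\sqrt\alpha)$.

**i.** We prove that a learner whose average storage is below $\rho(\alpha)n$ by a constant factor has linear $\alpha$-regret for large $n$. This holds for every horizon, even with noiseless rewards and unlimited computation (Theorem 2).

**ii.** We propose Clipped Greedy Learning (CGL). For $\alpha\le\frac12$, it runs in polynomial time, has $\alpha$-regret at most $6(nT)^{2/3}$, and keeps $\rho(\alpha)n+o(n)$ bits after exploring. Its average storage is optimal to first order once $T\ge n^2\log^6 n$ (Theorem 1).

**iii.** We show that $\rho(\alpha)$ is also the threshold for peak storage. Here we reach the threshold with polynomial regret for $\alpha\le\frac49$, and with exponentially long exploration for larger $\alpha$ (Theorem 3).

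**Related Work:** RGL adapts the double greedy algorithm of Buchbinder et al. (2015). Zhou et al. (2025) added logarithmic problem-dependent regret bounds. Quinn and Aggarwal (2026) reduced the worst-case bound to $O((nT)^{2/3})$, even for adversarial rewards. These learners keep at least one bit per arm, and we know of no earlier storage lower bound for the problem. Memory has been studied for unstructured bandits and experts (Liau et al., 2018; Srinivas et al., 2022; Peng and Rubinstein, 2023). Our threshold lies below the cost of naming a single action.

The closest technical work is a linearization of double greedy along straight lines, found independently by Ene and Nguyen (2026) and Quinn and Aggarwal (2026). Ene and Nguyen deduce that $[\frac14,\frac34]^n$ contains a $\frac12$-approximation, and they remark that a clipped double greedy finds one. The same box appears in the rounding of Trevisan (1998) for directed cuts. Our Lemma 1 reaches the optimal box by using two-phase paths and two additional starting points.

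We follow Quinn and Aggarwal in learning a linearization from one reweighted product sample per round. Our encoder is a variant of the channel simulation of Bennett et al. (2002). Our lower bound applies the rate-distortion converse (Cover and Thomas, 2006) to directed cuts, the standard tight examples for random sets (Feige et al., 2011).

## 2 Problem Statement

Let $\Omega=\{1,\dots,n\}$ with $n\ge4$. In round $t$, the agent plays $S_t\subseteq\Omega$ and receives a reward $r_t\in[0,1]$. Given $S_t$, the reward is independent of the past and has mean $f(S_t)$. The unknown mean $f$ is submodular, meaning that
$$f(A\cup\{i\})-f(A)\ge f(B\cup\{i\})-f(B)\qquad\text{for }A\subseteq B,\ i\notin B.$$
The realized rewards need not be submodular. With $OPT$ a maximizer of $f$, the expected $\alpha$-regret is
$$\mathcal R_\alpha(T)=\alpha Tf(OPT)-\sum_{t=1}^T\mathbb E f(S_t).$$

**Definition 1.** A learner has *storage* $(s_1,\dots,s_T)$ if all it carries into round $t$ is a state $M_t\in\{0,1\}^{s_t}$. It can also read $t$ and a read-only random string $\Pi$, where $(\Pi,M_1)$ is independent of the instance. It computes $S_t$ from $(t,\Pi,M_t)$ and fresh coins. It then computes $M_{t+1}$ from the same data and $r_t$. Its *average storage* is $\bar s=\frac1T\sum_t s_t$, and its *peak storage* is $\max_t s_t$.

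Thus we count what the learner retains about the instance between rounds. Running times assume unit-cost arithmetic and sampling. We write $\log$ for the base-two logarithm and define
$$h(q)=-q\log q-(1-q)\log(1-q),\qquad \rho(\alpha)=\begin{cases}0,&0\le\alpha\le\frac14,\\ 1-h(\sqrt\alpha),&\frac14\le\alpha\le1.\end{cases}$$
In the upper bounds, $o(n)$ stands for $O(n\log\log n/\log n)$.

For $y\in[0,1]^n$, let $R(y)$ contain each arm $i$ independently with probability $y_i$. The multilinear extension $F(y)=\mathbb Ef(R(y))$ is nonnegative, and submodularity gives
$$y\le y'\quad\Longrightarrow\quad\partial_iF(y)\ge\partial_iF(y').\tag{1}$$
For a set $\sigma$, let $\sigma^{(p)}$ be obtained by flipping the membership of each arm independently with probability $p$. *Unbiased rounding* moves a number to one of its two neighbors on a grid while preserving its mean.

## 3 Proposed CGL Algorithm

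Fix $\alpha\in(\frac14,\frac12]$, and put $q=\sqrt\alpha$ and $p=1-q$. CGL learns inclusion probabilities $x\in[p,q]^n$ and then stores one compressed sample.

**Clipping.** The agent maintains $z\in[0,1]^n$. It obtains $x=x(z)$ by setting
$$x_i=\text{the point of }[p,q]\text{ nearest to }\tfrac{1-\alpha}2+\alpha z_i .$$
Let $E_1$ be the set of *clipped* arms, those with $\frac{1-\alpha}2+\alpha z_i\notin[p,q]$. Let $E_2=\Omega\setminus E_1$.

Any point $y\in[0,1]^n$ is joined to $x$ by a path that moves the clipped arms first. For $u\in[0,1]$, its two phases are
$$P_1(y,u)_i=\begin{cases}(1-u)y_i+ux_i,&i\in E_1,\\ y_i,&i\in E_2,\end{cases}\qquad P_2(y,u)_i=\begin{cases}x_i,&i\in E_1,\\ (1-u)y_i+ux_i,&i\in E_2.\end{cases}$$
For $i\in E_j$, define
$$D_i(y)=\int_0^1\partial_iF(P_j(y,u))\,du,\qquad a_i=D_i(\mathbf 0),\qquad b_i=-D_i(\mathbf 1),$$
$$g_i(z)=(1-x_i)a_i-x_ib_i .$$
As in double greedy, $a_i$ is the gain from adding arm $i$ to a growing solution, and $b_i$ is the gain from removing it from a shrinking one. The agent moves $z$ along an estimate of $g(z)$.

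**Encoding.** Split $\Omega$ into consecutive blocks of $\lceil\log n\rceil$ arms, the last possibly shorter. For a block $B$, sets $\sigma,U\subseteq B$, and integers $d,e$, define the *shell*
$$\mathcal T(\sigma,U,d,e)=\{W\subseteq B:\ |(W\triangle\sigma)\cap U|=d,\ \ |(W\triangle\sigma)\setminus U|=e\}.$$
A shell is *admissible* if $d$ is the floor or ceiling of $p|U|$ and $e$ is the floor or ceiling of $p|B\setminus U|$. Fix a codebook $\mathcal C_B\subseteq2^B$ that meets every admissible shell. Lemma 3 constructs a small one.

For each block, $\Pi$ contains an independent random isometry $\pi_B(W)=\tau(W)\triangle V$. Here $\tau$ is a uniform permutation of $B$ and $V$ is an independent uniform subset of $B$. Isometries permute the admissible shells, so $\pi_B(\mathcal C_B)$ also meets all of them.

To *encode* $\sigma\subseteq B$, draw integers $d$ and $e$ by independent unbiased roundings of $p|\sigma|$ and $p|B\setminus\sigma|$. Choose $W$ uniformly from $\pi_B(\mathcal C_B)\cap\mathcal T(\sigma,\sigma,d,e)$, and store the index of $\pi_B^{-1}(W)$ in $\mathcal C_B$. We call $W$ the *decoded set*.

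**Algorithm 1 (CGL).**

1. Set $m=\lceil(nT)^{2/3}\rceil$, $N=\lceil9\sqrt m\rceil$ and $z=\mathbf 0$. Read a uniform $J\in\{1,\dots,m\}$ from $\Pi$.
2. In each of the first $J-1$ rounds:
   - Compute $x,E_1,E_2$ from $z$.
   - Draw $j\in\{1,2\}$, $c\in\{0,1\}$ and $v\in(0,1)$ uniformly and independently.
   - Put $y=P_j(c\mathbf 1,v^2)$, play $S=R(y)$, and observe $r$.
   - Put $\omega_i=1-x_i$ if $c=0$, and $\omega_i=x_i$ if $c=1$. Set $\hat g_i=0$ for $i\notin E_j$, and
   $$\hat g_i=8v\,r\,\omega_i\,\frac{\mathbb 1[i\in S]-y_i}{y_i(1-y_i)}\qquad\text{for }i\in E_j.$$
   - Replace $z$ by the projection of $z+\hat g/N$ onto $[0,1]^n$. Round each coordinate without bias to a multiple of $1/N$.
3. Compute $x=x(z)$. Form $\sigma$ by including each arm $i$ independently with probability $(x_i-p)/(q-p)$. Encode $\sigma\cap B$ for every block $B$, and keep only the indices.
4. In every remaining round, play the union of the decoded sets.

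## 4 Regret Analysis

We first compare $F(x)$ with the optimum. We then bound the cost of learning $z$ and show that encoding loses nothing in expectation.

**Lemma 1.** *For every $z\in[0,1]^n$ and $O\subseteq\Omega$,*
$$F(x(z))\ \ge\ \alpha f(O)-\alpha\langle g(z),\mathbf 1_O-z\rangle .$$

*Proof.* Integrating along the two phases gives, for every $y\in[0,1]^n$,
$$F(x)-F(y)=\sum_i(x_i-y_i)D_i(y).\tag{2}$$
Each $P_j(y,u)$ is nondecreasing in $y$. Hence (1) gives $-b_i\le D_i(y)\le a_i$, and in particular $a_i+b_i\ge0$. Writing $x_i-y_i=x_i(1-y_i)-y_i(1-x_i)$, we obtain
$$(x_i-y_i)D_i(y)\ge-L_i(y_i),\qquad\text{where } L_i(s)=s(1-x_i)a_i+(1-s)x_ib_i.\tag{3}$$
The function $L_i$ is affine with slope $g_i$.

For $i\in E_1$, define $w_i$ by
$$\alpha z_i+p^2w_i=x_i-pq.\tag{4}$$
If $x_i=q$, then $w_i=\alpha(1-z_i)/p^2$, and being clipped means $\alpha(1-z_i)<p^2/2$. If $x_i=p$, then $w_i=1-\alpha z_i/p^2$, and being clipped means $\alpha z_i<p^2/2$. In both cases $w_i\in[0,1]$.

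For $c\in\{0,1\}$, let $w^c$ equal $w$ on $E_1$ and $c$ on $E_2$. We average (2) over five starting points, whose weights sum to $(p+q)^2=1$:

| Point $y$ | $\mathbf 1_O$ | $\mathbf 0$ | $\mathbf 1$ | $w^0$ | $w^1$ |
|---|---|---|---|---|---|
| Weight $\lambda_y$ | $q^2=\alpha$ | $pq$ | $pq$ | $p^2/2$ | $p^2/2$ |

Since $F\ge0$,
$$F(x)\ge\alpha f(O)+\sum_i\Gamma_i,\qquad\text{where }\Gamma_i=\sum_y\lambda_y(x_i-y_i)D_i(y).$$
Let $o_i=\mathbb 1[i\in O]$ and $\Gamma_i'=\Gamma_i+\alpha(o_i-z_i)g_i$. It suffices to prove $\Gamma_i'\ge0$ for every $i$.

By (3), the point $\mathbf 1_O$ contributes at least $-\alpha L_i(z_i)-\alpha(o_i-z_i)g_i$ to $\Gamma_i$. We will also use the following identity for real numbers:
$$\beta\big(xa+(1-x)b\big)-(x-\beta)(1-x)a-(1-x-\beta)xb=\big(\beta-x(1-x)\big)(a+b).\tag{5}$$

**Case 1 ($i\in E_1$).** Applying (3) to $w^0$ and $w^1$ gives
$$\Gamma_i'\ge pq\big(x_ia_i+(1-x_i)b_i\big)-\alpha L_i(z_i)-p^2L_i(w_i).$$
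Equation (4) implies $\alpha(1-z_i)+p^2(1-w_i)=1-x_i-pq$. By (4) and (5) with $\beta=pq$, the right side equals $(pq-x_i(1-x_i))(a_i+b_i)$. This is zero because $x_i\in\{p,q\}$.

**Case 2 ($i\in E_2$).** The second phase does not depend on the coordinates of $y$ in $E_1$. Thus $w^0$ acts exactly like $\mathbf 0$, and $w^1$ acts exactly like $\mathbf 1$. Each pair has total weight $\beta=pq+p^2/2=(1-\alpha)/2$, so
$$\Gamma_i'\ge\beta\big(x_ia_i+(1-x_i)b_i\big)-\alpha L_i(z_i).$$
The arm is not clipped, so $\alpha z_i=x_i-\beta$ and $\alpha(1-z_i)=1-x_i-\beta$. By (5), the right side equals $(\beta-x_i(1-x_i))(a_i+b_i)$. This is nonnegative because $\alpha\le\frac12$ gives $\beta\ge\frac14$. ∎

**Remark 1.** The box $[p,q]^n$ is best possible. For $f(S)=\mathbb 1[1\in S,\,2\notin S]$, the optimum is $1$ and $F(x)=x_1(1-x_2)$. This is below $\alpha$ whenever both coordinates lie in a proper closed subinterval of $[p,q]$.

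**Remark 2.** Lemma 1 fails if all arms move simultaneously along straight lines. Take $\alpha=\frac12$ and arms $0,1,\dots,K$. Let $f(S)=\mathbb 1[S\ne\emptyset]-\mathbb 1[0\in S]$, $O=\{1\}$, and $z=(0,\frac12,\dots,\frac12)$. For $i\ge1$, straight lines give
$$a_i=\int_0^1(1-u/2)^{K-1}(1-up)\,du\sim 2/K,\qquad |b_i|\le2^{1-K}.$$
Hence $\langle g,\mathbf 1_O-z\rangle\to-\frac12$ as $K\to\infty$. The claimed lower bound would tend to $\frac34$, whereas $F(x)\le1/\sqrt2$.

**Lemma 2.** *Given $z$, the estimate in Algorithm 1 satisfies $\mathbb E\hat g=g(z)$ and $\mathbb E\|\hat g\|^2\le78n$.*

*Proof.* Condition on $(j,c,v)$, and let $i\in E_j$. Conditioning further on whether $i\in S$ shows that
$$\mathbb E\Big[r\,\frac{\mathbb 1[i\in S]-y_i}{y_i(1-y_i)}\Big]=\partial_iF(y).$$
Each pair $(j,c)$ has probability $\frac14$. The substitution $u=v^2$ therefore gives
$$\mathbb E\hat g_i=(1-x_i)D_i(\mathbf 0)+x_iD_i(\mathbf 1)=g_i.$$

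For either value of $c$, we have $y_i(1-y_i)\ge v^2x_i(1-x_i)$. The conditional second moment of $\hat g_i$ is thus at most
$$\frac{64\,\omega_i^2}{x_i(1-x_i)}\le\frac{64q}p\le64(1+\sqrt2).$$
Finally, $i\in E_j$ with probability $\frac12$, and $32(1+\sqrt2)<78$. ∎

**Corollary 1.** *The vector $x$ in Step 3 satisfies $\mathbb EF(x)\ge\alpha f(OPT)-5n/\sqrt m$.*

*Proof.* We use the online gradient argument of Zinkevich (2003). For the analysis, run Step 2 for $m$ rounds, independently of $J$. This produces $z^1=\mathbf 0,z^2,\dots,z^{m+1}$, and Step 3 uses $z^J$.

Let $o=\mathbf 1_{OPT}$. Projection does not increase the distance to $o$, and rounding adds variance at most $1/(4N^2)$ per coordinate. By Lemma 2,
$$\mathbb E\|z^{t+1}-o\|^2\le\mathbb E\|z^t-o\|^2-\frac2N\,\mathbb E\langle g(z^t),o-z^t\rangle+\frac{79n}{N^2}.$$
Sum over $t\le m$, and use $\|z^1-o\|^2\le n$ and $9\sqrt m\le N\le10\sqrt m$. This gives
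$$\mathbb E\langle g(z^J),o-z^J\rangle\le\frac{nN}{2m}+\frac{79n}{2N}\le\frac{10n}{\sqrt m}.$$
Lemma 1 and $\alpha\le\frac12$ complete the proof. ∎

Any fixed loss from compression would produce linear regret, so the next guarantee must be exact. It holds for every $q\in(\frac12,1]$, with $p=1-q$.

**Lemma 3.** *Let $B$ be a block of size $k$.*

*(a) A codebook with $\log|\mathcal C_B|\le(1-h(q))k+O(\log(k+1))$ can be built in time $2^{O(k)}$.*

*(b) For every $\sigma\subseteq B$ and every submodular $G:2^B\to\mathbb R$, the decoded set satisfies $\mathbb EG(W)\ge\mathbb EG(\sigma^{(p)})$, where the flips are within $B$.*

*Proof.* (a) Recall that $\binom\ell d\ge2^{\ell h(d/\ell)}/(\ell+1)$ for $\ell\ge1$. If $d=\lceil p\ell\rceil$, then either $p\le d/\ell\le\frac12$ or $\binom\ell d$ is a largest binomial coefficient. In both cases $\binom\ell d\ge2^{\ell h(q)}/(\ell+1)$. Replacing the ceiling by the floor loses a factor of at most $\ell$.

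The size of an admissible shell is a product of two such coefficients. Its density in $2^B$ is therefore at least
$$\delta=2^{-(1-h(q))k}(k+1)^{-4}.$$
There are at most $4^{k+1}$ admissible shells. By averaging, some set lies in at least a $\delta$ fraction of the shells not yet met. Greedy selection thus meets all of them within $\lceil2(k+1)/\delta\rceil$ steps.

(b) Fix $d$ and $e$, and write $\mathcal T=\mathcal T(\sigma,\sigma,d,e)$. The permutations of $B$ that preserve $\sigma$ act transitively on $\mathcal T$. They also preserve the law of $\pi_B(\mathcal C_B)$, so they preserve the law of $W$. Hence $W$ is uniform on $\mathcal T$.

Let $\psi(d,e)$ be the average of $G$ over $\mathcal T(\sigma,\sigma,d,e)$, for all feasible $d$ and $e$. A uniform member of this shell is the union of a uniform $(|\sigma|-d)$-subset of $\sigma$ and an independent uniform $e$-subset of $B\setminus\sigma$. When elements are added in uniformly random order, submodularity makes the expected increments nonincreasing. So $\psi$ is concave in each argument.

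The quantity $\mathbb EG(\sigma^{(p)})$ is the mean of $\psi$ at two independent binomial variables, with means $p|\sigma|$ and $p|B\setminus\sigma|$. Replace these, one at a time, by unbiased roundings of their means. By Jensen's inequality for the piecewise linear interpolation, neither replacement decreases the mean of $\psi$. The result is $\mathbb EG(W)$. ∎

**Corollary 2.** *Encoding $\sigma\subseteq\Omega$ block by block takes polynomial time and $\kappa(q)\le(1-h(q))n+o(n)$ bits. The union $W$ of the decoded sets satisfies $\mathbb Ef(W)\ge\mathbb Ef(\sigma^{(p)})$.*

*Proof.* The time and length follow by summing Lemma 3(a) over the blocks. For the value, replace $\sigma^{(p)}$ by $W$ on one block at a time. The blocks are independent, and $f$ is submodular on one block when the others are fixed. Lemma 3(b) therefore applies at each step. ∎

**Theorem 1.** *For $\alpha\in(\frac14,\frac12]$, CGL runs in polynomial time per round and satisfies*
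$$\mathcal R_\alpha(T)\le6(nT)^{2/3}.$$
*It keeps $O(n\log(nT))$ bits in the first $\lceil(nT)^{2/3}\rceil$ rounds and at most $\rho(\alpha)n+o(n)$ bits afterwards. If $T\ge n^2\log^6n$, then $\bar s\le\rho(\alpha)n+o(n)$.*

*Proof.* Given $x$, the set $\sigma^{(p)}$ from Step 3 has the law of $R(x)$. By Corollaries 1 and 2,
$$\mathbb Ef(W)\ge\alpha f(OPT)-5n/\sqrt m.$$
Each of the first $m$ rounds contributes at most $\frac12$ to the regret, and all later rounds play $W$. Hence
$$\mathcal R_\alpha(T)\le\frac m2+\frac{5nT}{\sqrt m}\le6(nT)^{2/3}.$$

The state is either the grid vector $z$, which takes $n\lceil\log(N+1)\rceil$ bits, or the $\kappa(q)$ bits of indices. Therefore
$$\bar s\le\kappa(q)+O\big(n\log(nT)\,(n^2/T)^{1/3}\big).$$
The last term is $O(n/\log n)$ when $T\ge n^2\log^6n$. ∎

## 5 Storage Lower Bound

We now show that no learner can do better. The first lemma rules out any gain from using more storage in some rounds and less in others.

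**Lemma 4.** *The function $\rho$ is convex and nondecreasing on $[0,1]$, and strictly increasing on $[\frac14,1]$.*

*Proof.* The function is continuous and vanishes on $[0,\frac14]$. For $q\in[\frac12,1)$, we have $\rho'(q^2)=\frac1{2q}\log\frac q{1-q}$, which is zero at $q=\frac12$. It increases with $q$, because
$$\frac d{dq}\Big(\frac1q\ln\frac q{1-q}\Big)=\frac1{q^2}\Big(\frac1{1-q}-\ln\frac q{1-q}\Big)>0.\qquad∎$$

For $A\subseteq\Omega$, define
$$f_A(S)=\frac4{n^2}\,|S\cap A|\cdot|\Omega\setminus(S\cup A)|.$$
This is a multiple of the cut function of the digraph with all arcs from $A$ to its complement, so it is submodular. The two cardinalities sum to $n-|S\triangle A|$. The AM–GM inequality then gives
$$0\le f_A(S)\le\big(1-|S\triangle A|/n\big)^2\le1.\tag{6}$$

**Lemma 5.** *Let $A$ be uniformly random, and run any learner on $f_A$. For every round $t$,*
$$\mathbb E\,\rho(f_A(S_t))\le\frac{s_t+\log(n+1)}n.$$

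*Proof.* The action depends on $A$ only through $(\Pi,M_t)$, and $\Pi$ is independent of $A$. The mutual information therefore satisfies
$$I(A;S_t)\le I(A;M_t\mid\Pi)\le s_t.$$
Let $Q=1-|S_t\triangle A|/n$, which takes at most $n+1$ values. Given $S_t$ and $Q$, there are at most $\binom n{nQ}\le2^{nh(Q)}$ possibilities for $A$. Hence
$$n-s_t\le H(A\mid S_t)\le\log(n+1)+n\,\mathbb Eh(Q).$$
By (6), $\rho(f_A(S_t))\le\rho(Q^2)\le1-h(Q)$. Taking expectations proves the claim. ∎

**Theorem 2.** *Let $\frac14<\alpha'<\alpha\le1$ and $T\ge1$. For every learner with*
$$\bar s\le\rho(\alpha')n-\log(n+1),$$
*there is a noiseless submodular instance on which*
$$\mathcal R_\alpha(T)\ge\Big(\alpha-\alpha'-\frac1n\Big)T.$$

*Proof.* Draw $A$ uniformly, and let $V=\frac1T\sum_t\mathbb Ef_A(S_t)$. Lemmas 4 and 5, with Jensen's inequality, give
$$\rho(V)\le\frac{\bar s+\log(n+1)}n\le\rho(\alpha').$$
Thus $V\le\alpha'$. On the other hand, the expected optimum is
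$$\mathbb Ef_A(A)=\frac4{n^2}\,\mathbb E\big[|A|(n-|A|)\big]=1-\frac1n.$$
The regret averaged over $A$ is therefore at least $(\alpha(1-\frac1n)-\alpha')T$, and some $A$ attains at least this average. ∎

**Remark 3.** The proof does not use the form of the feedback. It applies even if the whole function is revealed after every round. Theorems 1 and 2 thus show that, for $\alpha\le\frac12$, bandit feedback, noise and polynomial running time add nothing to the leading term of the average storage.

## 6 Peak Storage

CGL uses extra storage while it explores. Theorem 2 also bounds peak storage from below, and the next result gives upper bounds that hold in every round. Its proof is in Appendix A.

**Theorem 3.**

*(a) Let $q\in(\frac12,\frac34]$ and $\alpha=\min\{q^2,2q/3\}$. There is a polynomial-time learner with peak storage $(1-h(q))n+o(n)+O(\log T)$ and $\mathcal R_\alpha(T)\le5nT^{2/3}$.*

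*(b) Let $\alpha\in(\frac14,1]$ and $\varepsilon\in(0,\frac12)$. There is a learner with peak storage $\rho(\alpha)n+o(n)+O(\log\frac1\varepsilon)$ and*
$$\mathcal R_\alpha(T)\le\varepsilon T+2^{\rho(\alpha)n+o(n)}\varepsilon^{-2}\log\tfrac1\varepsilon.$$

For $q\le\frac23$, part (a) has $\alpha=q^2$. It therefore matches Theorem 2 for all $\alpha\le\frac49$ and $T=2^{o(n)}$. At $\alpha=\frac12$, it keeps the regret rate of RGL with a peak of about $0.1887n$ bits.

## 7 Conclusion

Securing a fraction $\alpha$ of the optimum in non-monotone submodular bandits costs $1-h(\sqrt\alpha)$ bits per arm. At $\alpha=\frac12$, the $n$-bit decision of RGL can be compressed by a factor of about $7.84$ and no further. CGL attains this factor in polynomial time, with the regret rate of Quinn and Aggarwal (2026).

We leave two questions open. For $\frac49<\alpha\le\frac12$, we do not know whether optimal peak storage and polynomial regret can be achieved together. At $\alpha=\frac12$, that threshold lies between $\rho(\frac12)\approx0.1276$ and $1-h(\frac34)\approx0.1887$ bits per arm. We also do not know whether the read-only random string can be removed from the upper bounds.

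## A Additional Lemmas and Proofs

### A.1 Proof of Theorem 3(a)

Put $p=1-q$, $\beta=q-\alpha$ and $\gamma=1-\alpha-2\beta$. The choice $\alpha=\min\{q^2,2q/3\}$ gives
$$\beta\ge\alpha/2,\qquad\beta q\ge\alpha p,\qquad\gamma\ge0.\tag{7}$$
Write $a^\pm=\max\{\pm a,0\}$, and define
$$\Lambda(a,b,x)=\beta\big(xa+(1-x)b\big)-\alpha\max\{(1-x)a,\,xb\}+\gamma\big(xb^-+(1-x)a^-\big).$$
Since $\alpha+\beta+\gamma\le1$, this function is $1$-Lipschitz in $(a,b)$ for each $x\in[0,1]$.

For $a+b\ge0$, let $\chi(a,b)$ be the point of $[p,q]$ nearest to $a^+/(a^++b^+)$, with $\chi(0,0)=\frac12$. This is the double greedy rule, clipped.

**Lemma 6.** *If $a+b\ge0$, then $\Lambda(a,b,\chi(a,b))\ge0$.*

*Proof.* The case $a=b=0$ is immediate. If no clipping occurs, then $a,b>0$, and by (7),
$$\Lambda=\frac{\beta(a^2+b^2)-\alpha ab}{a+b}\ge0.$$
Otherwise, by symmetry, assume that the rule is clipped to $q$. Then $a>0$ and $pa\ge qb$. For $b\ge0$, we have $\Lambda\ge(\beta q-\alpha p)a\ge0$. On $-a\le b\le0$, the expression is affine in $b$. It is nonnegative at $b=0$, and at $b=-a$ it equals $(q-\alpha-\beta)a=0$. ∎

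**The learner.** Let $m=\lceil T^{2/3}\rceil$ and $U_i=\{i+1,\dots,n\}$. The learner visits the arms in order. It stores the indices of the completed blocks and one bit $\sigma_\ell$ for each visited arm $\ell$ of the current block.

This state defines a random prefix $X$. It contains the decoded sets of the completed blocks. It also contains each visited arm $\ell$ of the current block independently, with probability $q$ if $\sigma_\ell=1$ and $p$ otherwise.

At arm $i$, the learner proceeds as follows.

1. It plays each of $X\cup\{i\}$, $X$, $X\cup U_i$ and $X\cup U_{i-1}$ for $m$ rounds. It redraws $X$ in every round and rounds each reward without bias to $\{0,1\}$.
2. From the four counts it forms the empirical estimates of
$$a=\mathbb E[f(X\cup\{i\})-f(X)],\qquad b=\mathbb E[f(X\cup U_i)-f(X\cup U_{i-1})],$$
where the expectations are conditional on the stored prefix and $\Pi$. It projects the pair of estimates onto the half-plane where their sum is nonnegative, obtaining $(\hat a,\hat b)$.
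3. It sets $x_i=\chi(\hat a,\hat b)$ and draws $\sigma_i=1$ with probability $(x_i-p)/(q-p)$.
4. If $i$ ends a block, it encodes that block and erases its bits $\sigma_\ell$.

After arm $n$, it always plays the union $W$ of the decoded sets. Its peak storage is $\kappa(q)+O(\log(nT))$.

**The potential.** For $X\subseteq\{1,\dots,i\}$, let
$$\Psi_i(X)=\alpha f\big(X\cup(OPT\cap U_i)\big)+\beta f(X)+\beta f(X\cup U_i)+\gamma\min_{Z\subseteq U_i}f(X\cup Z).$$
The first three terms come from the analysis of Buchbinder et al. (2015). The fourth is what allows $q<\frac34$.

We have $\Psi_0(\emptyset)\ge\alpha f(OPT)$ and $\Psi_n=f$. Each $\Psi_i$ is submodular. For the last term, this follows by applying submodularity to $X\cup Z$ and $X'\cup Z'$, where $Z$ and $Z'$ are the minimizers for $X$ and $X'$.

Fix a prefix $X$ before arm $i$, and let $a(X)$ and $b(X)$ be the two differences in Step 2. For every $Z\subseteq U_i$, the marginal value of $i$ at $X\cup Z$ lies in $[-b(X),a(X)]$. Suppose $i$ is added with probability $x_i$. Before weighting, the terms of the potential change in expectation as follows.

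- The first term falls by at most $(1-x_i)a(X)$ if $i\in OPT$, and by at most $x_ib(X)$ otherwise.
- The middle two terms together rise by $x_ia(X)+(1-x_i)b(X)$.
- The last term rises by at least $x_ib(X)^-+(1-x_i)a(X)^-$. Indeed, let $\mu_1$ and $\mu_0$ be the minima with and without $i$. The old value is $\min\{\mu_0,\mu_1\}$, and $-b(X)\le\mu_1-\mu_0\le a(X)$.

Now average over a fresh draw of $X$, which is independent of $x_i$ given the stored prefix and $\Pi$. Membership of $i$ in $OPT$ does not depend on $X$, and the negative part is convex. So the expected potential rises by at least
$$\Lambda(a,b,x_i)\ge\Lambda(\hat a,\hat b,x_i)-\|(\hat a,\hat b)-(a,b)\|\ge-\|(\hat a,\hat b)-(a,b)\|,$$
where the last step is Lemma 6.

Each unprojected estimate is unbiased, with variance at most $1/(2m)$. Projection cannot increase the error, since $a+b\ge0$. The expected loss is therefore at most $1/\sqrt m$ per arm.

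At the end of a block, its isometry has not yet been used and is independent of the history. Apply Lemma 3(b) to $\Psi_i$ with the earlier blocks fixed. It shows that encoding does not decrease the expected potential.

We conclude that $\mathbb Ef(W)\ge\alpha f(OPT)-n/\sqrt m$. Exploration lasts at most $4nm$ rounds and $\alpha\le\frac12$, so
$$\mathcal R_\alpha(T)\le2nm+nT/\sqrt m\le5nT^{2/3}.\qquad∎$$

### A.2 Proof of Theorem 3(b)

Let $q=\sqrt\alpha$ and $p=1-q$. We use Lemma 2.3 of Feige et al. (2011). It states that if $A(s)$ and $B(t)$ are sampled independently, keeping each element of $A$ and $B$ with probability $s$ and $t$ respectively, then every submodular $f$ satisfies
$$\mathbb Ef(A(s)\cup B(t))\ge(1-s)(1-t)f(\emptyset)+s(1-t)f(A)+(1-s)tf(B)+stf(A\cup B).$$
Taking $A=OPT$, $B=\Omega\setminus OPT$, $s=q$ and $t=p$ gives $\mathbb Ef(OPT^{(p)})\ge\alpha f(OPT)$.

Given $\Pi$, the index strings describe $K\le2^{\kappa(q)}$ sets. Let $f^*$ be the largest of their values. Corollary 2 with $\sigma=OPT$ gives $\mathbb Ef^*\ge\alpha f(OPT)$.

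Put $\delta=\varepsilon/5$ and $m=\lceil\ln(4K/\delta)/(2\delta^2)\rceil$. The learner sweeps through the index strings twice. It estimates each value from $m$ rewards, rounded without bias to $\{0,1\}$. In the first sweep it remembers the largest estimate $\mu$, but not the string that attained it. In the second sweep it commits to the first string whose new estimate is at least $\mu-2\delta$, or to the last string if there is none.

The learner holds only one index string at a time, so its peak storage is $\kappa(q)+O(\log(n/\varepsilon))$.

By Hoeffding's inequality, all estimates are accurate to within $\delta$ with probability at least $1-\delta$. On that event, $|\mu-f^*|\le\delta$ and a best string would pass the test. Moreover, any string that passes has value at least $f^*-4\delta$. The committed set therefore has expected value at least $\alpha f(OPT)-5\delta$. Hence $\mathcal R_\alpha(T)\le2Km+\varepsilon T$, which is the stated bound. ∎
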